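# SHARP CALIBRATION RATES FOR RETRIEVAL MIXTURES FITTED ON THEIR OWN POOL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval-based conformal methods build an interval from the residuals of the $K$ past examples that a learned model ranks as most relevant. The consistency theorem for RareCP, a gated mixture of such retrievers, requires a fixed number of experts fitted independently of the calibration pool. We remove both requirements and determine the cost of doing so. Consider a geometrically mixing pool of size $n$, with $M\le n/K$ experts of complexity $D$ and an unrestricted gate, all fitted on the pool. The worst-case calibration error, capped at one, has order

$$\sqrt{\log(\mathrm e\Gamma)\left[\frac{\log(\mathrm eM)}{K}+\frac{\Gamma D\log(\mathrm en/K)}{n}\right]},$$

where $\Gamma\le n/K$ measures how heavily queries can share one example. A lower bound matches every factor, including the logarithms. Under a density condition, we also show that minimizing the leave-one-out Winkler objective on the same pool controls the learning error left open by the original theorem.

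## 1 INTRODUCTION

A prediction interval should reflect the current regime of a time series. RareCP (Anonymous, 2026) achieves this by retrieval. Each of $M$ experts selects $K$ calibration examples in its own learned geometry, and a gate mixes their residual distributions. Its main theorem concerns a geometrically $\beta$-mixing pool of size $n$. It shows that the retrieved quantiles converge to those of a population mixture when

$$K/n\to0,\qquad \log(\mathrm en/K)/K\to0. \tag{1}$$

That theorem takes the retrieval model as given. The encoders, temperatures and gate must come from independent data, $M$ is fixed, and $K$ is deterministic. The distance to the true quantiles remains as an uncontrolled term.

A single time series, however, supplies no independent second sample, and a model that has seen the residuals can assemble unrepresentative neighborhoods. The usual remedy is a uniform bound at each query, which requires $K$ to exceed the complexity $D$ of the model class. We show that $D$ should instead be compared with $n/\Gamma$, the number of examples effectively shared among the queries. This number ranges from $K$ to a constant fraction of $n$.

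The contributions are:

- **Consistency without an independent fit.** Theorem 1 allows encoders, weights, retrieval sizes and gate to depend on the pool, and allows $M$ to grow. The RareCP theorem is the case of one query and finitely many frozen experts.
- **A matching lower bound.** Theorem 2 shows that the rate is sharp jointly in all five parameters, even for one-dimensional encoders that learn only an offset per dataset.
- **Control of the learning error.** Theorem 3 bounds the distance to the true conditional quantiles after training with the smooth leave-one-out objective.

## 2 RELATED WORK

**Local calibration weights.** Lee et al. (2025) and Neglia et al. (2025) weight time-series residuals using kernels and reservoir states. Conrad et al. (2026) give finite-sample bounds for localized conformal prediction with i.i.d. data and scores learned on a separate sample. He & Yang (2026) give finite-sample and minimax bounds under $\beta$-mixing, with a kernel on prespecified covariates. These analyses do not cover a rich retrieval geometry trained on the calibration residuals.

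**Nearest-neighbor estimation.** For a fixed metric and i.i.d. data, Portier (2021) bounds the neighbor distribution uniformly over queries, with a complexity term divided by $K$. Gao et al. (2026) study neighbor radii under mixing. The closest antecedent of our approach is Devroye et al. (1994). They combine the cone argument of Stone (1977) with bounded differences to show that the integrated error concentrates at scale $n^{-1/2}$. A union bound extends this to finitely many metrics. We treat infinite classes, dependent data, arbitrary query laws and gated mixtures, and obtain matching bounds.

**Data-dependent neighborhoods.** Devroye et al. (1996, Chapter 26) discuss data-driven neighbor rules. Biau et al. (2012) and Hatko (2015) prove consistency for distances chosen without the sample's labels. Lugosi & Nobel (1996) allow label-dependent partitions of sublinear complexity. To our knowledge, the sharp complexity threshold for learned top-$K$ retrieval has not appeared in this literature.

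## 3 METHOD

**Weighted residual calibration.** The pool consists of pairs $V_i=(H_i,E_i)$, $i\le n$. Here $H_i$ is a history in a Euclidean space and $E_i$ is the signed residual of a fixed point forecaster. An *expert* $\theta$ consists of a measurable dissimilarity $d_\theta(h,x)$, a measurable weight $a_\theta(h,x)>0$ and a retrieval size $K_\theta$. Let $A_\theta(h)$ index the $K_\theta$ smallest values of $d_\theta(h,H_i)$, with ties broken by index. Set

$$\widehat F_\theta(r\mid h)=\frac{\sum_{i\in A_\theta(h)}a_\theta(h,H_i)\mathbf 1\{E_i\le r\}}{\sum_{i\in A_\theta(h)}a_\theta(h,H_i)}.$$

### 3.1 Architecture and training

A *model* $\vartheta=(\theta_1,\dots,\theta_M,\pi)$ has experts $\theta_e\in\Theta_e$ and a gate $\pi$, which may be any measurable map from queries to probability vectors. Its residual CDF is $\widehat F_\vartheta=\sum_e\pi_e\widehat F_{\theta_e}$. The prediction interval uses the quantiles $\widehat Q_p(h)$ of this CDF at $p_-=\alpha/2$ and $p_+=1-\alpha/2$.

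A *fitted model* $\hat\vartheta$ may depend arbitrarily on the pool and on auxiliary randomness. The classes $\Theta_e$ are deterministic and may change with $n$. We take them countable to avoid measurability questions.

### 3.2 Theoretical analysis

**Setup and population target.** Let $P=n^{-1}\sum_i\operatorname{Law}(V_i)$, with history marginal $P_H$. Stationarity is not assumed. Queries follow an arbitrary law $\nu$, so a fixed query corresponds to a point mass. Define the retrieved fraction and the population rank by

$$t_\theta=K_\theta/n,\qquad \rho_\theta(h,x)=P_H\{x':d_\theta(h,x')\le d_\theta(h,x)\}.$$

The population neighborhood CDF is

$$\overline F_\theta(r\mid h)=\frac{P[a_\theta(h,H)\mathbf 1\{\rho_\theta(h,H)\le t_\theta\}\mathbf 1\{E\le r\}]}{P[a_\theta(h,H)\mathbf 1\{\rho_\theta(h,H)\le t_\theta\}]},\qquad \overline F_\vartheta=\sum_e\pi_e\overline F_{\theta_e}.$$

Write $F_H(\cdot\mid h)$ for the target residual CDF and $Q_p(h)$ for its quantiles.

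**Sources of error.** Anonymous (2026) separates sampling error, localization bias and population mismatch. The last two are population properties of whichever model is selected. Independence of the fit is needed for the first, which we measure over all thresholds:

$$R_n(\vartheta)=\int\sup_r\big|\widehat F_\vartheta(r\mid h)-\overline F_\vartheta(r\mid h)\big|\,\nu(dh).$$

**Assumptions.** Put $N=n/K$. The following conditions are imposed for all experts, and for all $h$ in a fixed set $\mathcal H_0$ with $\nu(\mathcal H_0)=1$.

- **(B1) Geometric mixing.** For all $j,k\ge1$, the coefficient $\beta(\sigma(V_i:i\le j),\sigma(V_i:i\ge j+k))$ is at most $C_\beta \mathrm e^{-c_\beta k}$.
- **(B2) Weights and sizes.** We have $1/\kappa\le a_\theta\le1$ and $K\le K_\theta\le n/2$.
- **(B3) Continuous distances.** For $0\le t\le2t_\theta$, we have $P_H\{x:\rho_\theta(h,x)\le t\}=t$.
- **(B4) Complexity.** Either every $\Theta_e$ is a singleton and $D=0$, or $D\ge1$ and the following holds for each $e$. As $\theta$ ranges over $\Theta_e$, the sets $\{(h,x,x'):d_\theta(h,x')\le d_\theta(h,x)\}$ have VC dimension at most $D$, and the functions $a_\theta$ have pseudo-dimension at most $D$.
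- **(B5) Hubness.** For some $\gamma\in[2,N]$ and every $x$, we have $\nu\{h:\rho_\theta(h,x)\le2t_\theta\}\le\gamma t_\theta$.

Conditions (B1)–(B3) correspond to assumptions of the RareCP theorem. For cosine retrieval with affine encoders and $W$ parameters, (B4) holds with $D=O(W)$ by tool (T4) in Appendix A.1. Any architecture with $W$ parameters of $b$ bits each has $D\le bW$.

Condition (B5) is no restriction, since $\gamma=N$ is always valid. It records how often one example can be retrieved, a phenomenon called hubness by Radovanović et al. (2010). For Euclidean or cosine retrieval in $\mathbb R^d$ with $\nu\le wP_H$, Lemma 1 gives $\gamma\le2\cdot5^dw$ for every encoder.

**Consistency as calibration grows.** Define

$$\Gamma=\min\{M\gamma,N\},\qquad \epsilon_n^2=\log(\mathrm e\Gamma)\left[\frac{\log(\mathrm eM)}K+\frac{\Gamma D\log(\mathrm eN)}n\right]. \tag{2}$$

**Theorem 1 (Calibration error of every fitted mixture).** *Assume (B1)–(B5) and $M\le N$. There is a constant $C$, depending only on $C_\beta$ and $c_\beta$, such that*

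$$\mathbb E\sup_\vartheta R_n(\vartheta)\le C\kappa\,\epsilon_n.$$

**Corollary 1 (Quantile consistency).** *In this setting let $\epsilon_n\to0$, with $C_\beta,c_\beta,\kappa$ fixed. Let $\hat\vartheta$ be any fitted model, and draw $h\sim\nu$ independently. Let $G_\pi(\cdot\mid h)$ be a CDF, possibly depending on the fit, with quantiles $Q_{p,\pi}$. Suppose that for $p\in\{p_-,p_+\}$, all small $\eta>0$ and $r=Q_{p,\pi}\pm\eta$:*

1. *$\overline F_{\hat\vartheta}(r\mid h)-G_\pi(r\mid h)\to0$ in probability;*
2. *$1/|G_\pi(r\mid h)-p|$ is bounded in probability.*

*Then, with $\varepsilon_{\rm q}(h)=\max_p|Q_{p,\pi}-Q_p(h)|$,*

$$\max_p|\widehat Q_p(h)-Q_{p,\pi}|\xrightarrow{\mathbb P}0,\qquad \max_p|\widehat Q_p(h)-Q_p(h)|-\varepsilon_{\rm q}(h)\xrightarrow{\mathbb P}0.$$

To recover the RareCP theorem, take $\nu=\delta_h$, $D=0$, $\gamma=N$ and fixed $M$. Its assumption (A4) gives (B3) for large $n$, its Lemma 3 gives condition 1, and its (A5) gives condition 2. This is the first row below.

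| Setting | Order of $\epsilon_n^2$ |
|---|---|
| Fixed query, frozen experts, fixed $M$ | $\log(\mathrm eN)/K$ |
| Any query law, fitted experts, growing $M$ | $\log(\mathrm eN)\,[\log(\mathrm eM)+D\log(\mathrm eN)]/K$ |
| $\nu=P_H$, fitted experts, fixed $M$ and $d$ | $1/K+D\log(\mathrm eN)/n$ |

In the last row, the sampling error vanishes even with $D\asymp n/\log^2n$ and $K\asymp\log\log n$.

**Sharpness.** No factor in (2) can be reduced.

**Theorem 2 (Matching lower bound).** *There are universal constants $c,C_0>0$ with the following property. Let $C_0\le\gamma\le N$ and $1\le M\le N$, and let $D=0$ or $D\ge C_0$. Then some pool, query law and classes satisfy (B1)–(B5) with $C_\beta=2$, $c_\beta=\kappa=1$ and $K_\theta=K$, and:*

- *the encoders are one-dimensional and affine in their parameters;*
- *each residual is uniform on $[0,1]$ and independent of the histories, so $\overline F_\vartheta(r\mid h)=F_H(r\mid h)=r$ for every model;*
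- *some fitted model satisfies, for every $r\in(0,1)$,*

$$\mathbb E\int\big(r-\widehat F_{\hat\vartheta}(r\mid h)\big)_+\nu(dh)\ge c\min\{r,1-r\}\min\{1,\epsilon_n\}. \tag{3}$$

*If $M=1$ and $\gamma=C_0$, the pool can be taken i.i.d. with $\nu=P_H$. If $\gamma=N$, then for any given $r$ the law $\nu$ can be taken to be a point mass.*

Suppose $\epsilon_n$ stays away from zero. For $r=p_++\eta$ we have $(r-\widehat F)_+\le\eta+\mathbf 1\{\widehat F(r\mid h)<p_+\}$. For small fixed $\eta$, (3) therefore gives $\widehat Q_{p_+}\ge Q_{p_+}+\eta$ with probability bounded below, although $\varepsilon_{\rm q}=0$. Thus $\epsilon_n\to0$ is necessary and sufficient for consistency over all problems with these parameters.

**Connection to training.** Now let $\nu=P_H$, and let $F_H$ be the conditional law of $E$ given $H$ under $P$. The Winkler score of endpoints $l\le u$ is

$$u-l+\tfrac2\alpha\big[(l-E)_++(E-u)_+\big].$$

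RareCP smooths this score in two ways. It replaces $y_+$ by $\tau_{\rm pen}\log(1+\mathrm e^{y/\tau_{\rm pen}})$. It also replaces the $p$-quantile by the mean of the $U$-quantile, where $U$ is logistic with center $p$ and scale $\tau_{\rm cdf}$, conditioned on $(0,1)$. This restates equations (15)–(19) of Anonymous (2026).

Let $\widehat{\mathcal L}(\vartheta)$ be the average smoothed score at $E_j$ when $H_j$ retrieves from the other $n-1$ examples. Let $\overline{\mathcal L}(\vartheta)$ and $\mathcal L^\star$ be the exact Winkler risks under $P$ of the quantiles of $\overline F_\vartheta$ and $F_H$. The approximation error of the model class is $\mathcal A_n=\inf_\vartheta\overline{\mathcal L}(\vartheta)-\mathcal L^\star$.

**Theorem 3 (Training and calibrating on one pool).** *Assume the conditions of Theorem 1, with $\nu=P_H$, $D\ge1$ and $\epsilon_n\le1/2$. Restrict the gate to a countable class whose coordinates have pseudo-dimension at most $D$. Suppose every $F_H(\cdot\mid h)$ is supported on a compact interval $\mathcal I$ and has density at least $f_0>0$ there. If $\hat\vartheta$ minimizes $\widehat{\mathcal L}$ to within $\eta_{\rm opt}$, then*

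$$\mathbb E\sum_{p\in\{p_-,p_+\}}\int(\widehat Q_p-Q_p)^2dP_H\le C\Big[\mathcal A_n+\eta_{\rm opt}+\epsilon_n\log\frac1{\epsilon_n}+\frac{\log(\mathrm eN)}K+\tau_{\rm cdf}+\tau_{\rm pen}\Big],$$

*where $C$ depends only on $C_\beta,c_\beta,\kappa,M,\alpha,f_0$.*

*Moreover, suppose $P$ is fixed and $F_H(\cdot\mid h)$ depends on $h$ only through a fixed encoder $\phi(h)\in\mathbb R^d$. If each $\Theta_e$ contains an expert using Euclidean retrieval with $\phi$ and $K_\theta/n\to0$, then $\mathcal A_n\to0$.*

For fixed $M$ and latent dimension, the two statistical terms vanish under schedule (1) together with $D\log(\mathrm en/K)=o(n)$. If the approximation, optimization and smoothing terms also vanish, the endpoints converge to the true conditional quantiles.

## 4 CONCLUSION

A retrieval mixture can be fitted on its own calibration pool, and (2) gives the worst-case cost up to constants. For a single query, encoder complexity must be small relative to the neighborhood size. For queries spread like the pool, it need only be small relative to the pool size, up to the factor $\log(\mathrm en/K)$.

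### 4.1 Limitations

The point forecaster remains fixed, and test queries are independent of the pool. The factor $5^d$ is large in high latent dimension, where a direct bound on $\gamma$ is preferable. The lower bounds use problems that change with $n$. Theorem 3 treats the unregularized full-pool objective at one coverage level, and does not bound the optimization error of RareCP's two-stage minibatch procedure.

## A THEORETICAL DETAILS

### A.1 Setup and tools

Constants in this appendix depend only on $C_\beta$ and $c_\beta$. Since $R_n\le1$, we may assume $\epsilon:=\epsilon_n\le1/2$. Put

$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad \Lambda=\log(\mathrm eM)+D\log(\mathrm eN),\qquad \ell=\lceil c_\beta^{-1}\log(\Gamma/\epsilon)\rceil.$$

Because $\Gamma/n\le1/K$,

$$\log(\mathrm e\Gamma)\max\Big\{\frac{\log(\mathrm eM)}K,\frac{\Gamma\Lambda}n\Big\}\le\epsilon^2,\qquad \ell\le CJ\log(\mathrm e\Gamma),\qquad J^4\epsilon\le C. \tag{4}$$

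We use symmetrization, the Hoeffding and Bernstein bounds for finite maxima (Boucheron et al., 2013), and the following results.

- **(T1)** (Berbee, 1979.) Random vectors $X_1,X_2,\dots$ can be coupled with independent $X_j^*\sim X_j$ such that $\mathbb P(X_j^*\ne X_j)\le\beta(\sigma(X_i:i<j),\sigma(X_j))$.
- **(T2)** (Haussler, 1995.) A $[0,1]$-valued class of pseudo-dimension at most $D$, where $D\ge1$, has a $\zeta$-net of size at most $(C/\zeta)^D$ in $L^1$ of any probability measure, for $0<\zeta\le1$.
- **(T3)** (Massart, 2000.) Let $Z=\sup_f|\sum_b(f(X_b)-\mathbb Ef(X_b))|$, with independent $X_b$ and a countable class satisfying $|f|\le B$ and $\sum_b\operatorname{Var}f(X_b)\le\sigma^2$. Then $\mathbb P\{Z>2\mathbb EZ+C(\sigma\sqrt y+By)\}\le\mathrm e^{-y}$.
- **(T4)** (Goldberg & Jerrum, 1995.) Sets whose membership is a Boolean combination of boundedly many polynomial inequalities of bounded degree in $W$ parameters have VC dimension $O(W)$.
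- **(T5)** (Rüschendorf, 2009.) If $X\sim F$ and $\xi$ is an independent uniform variable, then $U=F(X-)+\xi[F(X)-F(X-)]$ is uniform, and $X=F^{-1}(U)$ almost surely.

### A.2 From neighborhoods to kernels

The first lemma is the cone argument of Stone (1977) and Devroye et al. (1994).

**Lemma 1 (Euclidean hubness).** *Let $d_\theta(h,x)$ be a strictly increasing function of $\|\phi(h)-\phi(x)\|$, where $\phi$ takes values in $\mathbb R^d$. If $\nu\circ\phi^{-1}\le w\,P_H\circ\phi^{-1}$, then $\nu\{h:\rho_\theta(h,x)\le t\}\le5^dwt$.*

*Proof.* Translate so that $\phi(x)=0$, and put $\lambda=P_H\circ\phi^{-1}$. Cover $\mathbb R^d$ by at most $5^d$ cones of angular diameter at most $\pi/3$. In one cone, let $S$ be the set of $y$ whose closed ball of radius $\|y\|$ has $\lambda$-mass at most $t$. If $y,y'\in S$ and $\|y'\|\le\|y\|$, then $\|y-y'\|\le\|y\|$. Hence $\lambda\{y'\in S:\|y'\|\le\|y\|\}\le t$ for every $y\in S$, which gives $\lambda(S)\le t$. Sum over the cones. □

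A *kernel* is a bounded measurable function $g(h,x)$. For $\mathcal J\subset\{1,\dots,n\}$, define

$$S(f)=\frac1n\sum_{i\in\mathcal J}\big(f(V_i)-\mathbb Ef(V_i)\big),\qquad z_g^{\mathcal J}(h)=\sup_r\big|S\big(g(h,H)\mathbf 1\{E\le r\}\big)\big|.$$

We write $z_g$ when $\mathcal J$ is the whole pool.

Let $\psi^+$ equal one on $[0,1]$, equal zero on $[1+\epsilon,\infty)$, and be linear between. Put $\psi^-(y)=\psi^+(y+\epsilon)$ and

$$\chi_\theta^\pm=\psi^\pm(\rho_\theta/t_\theta)/t_\theta,\qquad \mathcal G_\theta=\{\chi_\theta^+,\chi_\theta^-,a_\theta\chi_\theta^+\},\qquad \mathcal G=\bigcup_e\bigcup_{\theta\in\Theta_e}\mathcal G_\theta.$$

By (B2), (B3) and (B5), every $g\in\mathcal G$ satisfies

$$0\le g\le N,\qquad P_Hg(h,\cdot)\le2,\qquad \int g(h,x)\,\nu(dh)\le\gamma. \tag{5}$$

**Lemma 2 (Reduction to kernels).** *For every expert and every $h\in\mathcal H_0$,*

$$\|\widehat F_\theta(\cdot\mid h)-\overline F_\theta(\cdot\mid h)\|_\infty\le C\kappa\Big(\epsilon+\sum_{g\in\mathcal G_\theta}z_g(h)\Big).$$

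*Proof.* We start with the nesting argument of Anonymous (2026, Lemma 2). Drop the subscript $\theta$ on functions and put $\chi=\mathbf 1\{\rho\le t_\theta\}/t_\theta$. The sets $A_\theta(h)$ and $I=\{i:\rho(h,H_i)\le t_\theta\}$ are nested. Their symmetric difference therefore has size $\big||I|-K_\theta\big|\le K_\theta z_\chi(h)$.

The function $a\chi(\mathbf 1\{E\le r\}-\overline F(r\mid h))$ has $P$-mean zero, and the denominator of $\widehat F$ is at least $K_\theta/\kappa$. Thus

$$\|\widehat F-\overline F\|_\infty\le\kappa(2z_{a\chi}+z_\chi).$$

Both $|a\chi-a\chi^+|$ and $|\chi-\chi^+|$ are at most $\chi^+-\chi^-$, whose $P_H$-mean is at most $2\epsilon$. Replacing $\chi$ by $\chi^+$ therefore changes each $z$-term by at most $4\epsilon+z_{\chi^+}+z_{\chi^-}$. □

**Lemma 3 (Covering numbers).** *Let $\lambda_1,\lambda_2$ be probability measures with $\lambda_1(\mathcal H_0)=1$, and let $0<\delta\le1$. Then $\mathcal G$ contains a $\delta$-net in $L^1(\lambda_1\otimes\lambda_2)$ of log-cardinality at most*

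$$\log(3M)+CD\log\big(\mathrm eN/(\delta\epsilon)\big).$$

*If $\lambda_2=P_H$, the factor $\epsilon$ can be omitted.*

*Proof.* The case $D=0$ is immediate. Otherwise fix $e$. Apply (T2) to the triple sets in (B4) under $\lambda_1\otimes\lambda_2\otimes P_H$, and to the weights under $\lambda_1\otimes\lambda_2$. Also discretize $t_\theta$. This partitions $\Theta_e$ into at most $(C/\zeta)^{3D}$ parts, within which $\rho_\theta$, $a_\theta$ and $t_\theta$ each vary by at most $\zeta$ in $L^1(\lambda_1\otimes\lambda_2)$.

The map $(a,\rho,t)\mapsto a\psi^\pm(\rho/t)/t$ is $CN^2/\epsilon$-Lipschitz on $[0,1]^2\times[1/N,1]$. Taking $\zeta=c\delta\epsilon/N^2$ proves the first claim.

The second claim follows from the first if $\delta<8\epsilon$. Otherwise widen the linear part of $\psi^\pm$ from $\epsilon$ to $\delta/8$. By (B3), this moves each kernel by at most $\delta/8$. Apply the first argument to the widened kernels at radius $\delta/2$. □

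### A.3 Uniform sampling error

The next lemma is a nonstationary version of the variance inequality of Viennet (1997).

**Lemma 4 (A measure dominating all variances).** *There is a finite measure $\mu\ll P$ such that, for every bounded $f$,*

$$\sum_{i,j}|\operatorname{Cov}(f(V_i),f(V_j))|\le n\,\mu(f^2).$$

*If $0\le f\le b$ and $Pf\le m\le b$ with $m>0$, then $\mu f\le Cm\log(\mathrm eb/m)$.*

*Proof.* Let $P_i$ and $P_{ij}$ be the laws of $V_i$ and $(V_i,V_j)$. Let $\mu_{ij}$ be the first marginal of the variation measure $|P_{ij}-P_i\otimes P_j|$, and set $\mu=P+n^{-1}\sum_{i\ne j}\mu_{ij}$. The inequality $2|f(v)f(v')|\le f(v)^2+f(v')^2$ gives the first claim.

Moreover $\mu_{ij}\le2P_i$, and its total mass is at most $2C_\beta\mathrm e^{-c_\beta|i-j|}$. Hence

$$\mu f\le m+4\sum_{k\ge1}\min\{m,bC_\beta\mathrm e^{-c_\beta k}\}\le Cm\log(\mathrm eb/m).\qquad\square$$

A gate can assign each expert the queries on which it performs worst. To account for this, let $\mathcal S$ be the set of measurable functions $s$ with $0\le s\le M$ and $\int s\,d\nu\le1$. Define the seminorm

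$$Z^{\mathcal J}(g)=\sup_{s\in\mathcal S}\int s\,z_g^{\mathcal J}\,d\nu.$$

This is a conditional value-at-risk in the sense of Rockafellar & Uryasev (2000).

**Proposition 1.** *For every deterministic $\mathcal J$, we have $\mathbb E\sup_{g\in\mathcal G}Z^{\mathcal J}(g)\le C\epsilon$.*

*Proof.* We combine coupling and chaining, in the manner of Doukhan et al. (1995).

*Step 1: atomless residuals and independent blocks.* Apply (T5) to each $E_i$, using the pooled residual CDF and independent uniforms. This preserves (B1), makes the residual marginal of $P$ atomless, and can only increase $z_g^{\mathcal J}$. Take $\mu$ from Lemma 4 for the transformed sample.

Split the indices into consecutive blocks of length $\ell$, with the last possibly shorter. By the triangle inequality, it suffices to treat $\mathcal J$ contained in the blocks of one parity. Use (T1) to replace these blocks by independent copies. By (5), changing one observation changes $Z^{\mathcal J}(g)$ by at most $2\Gamma/n$. The expected cost of the replacement is therefore at most $2\Gamma C_\beta\mathrm e^{-c_\beta\ell}\le C\epsilon$.

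From now on the blocks are independent, $\operatorname{Var}S(f)\le\mu(f^2)/n$, and we omit $\mathcal J$.

*Step 2: one query.* Let $0\le f\le N$ be a function of the history with $Pf>0$. By atomlessness, there are nested partitions of the residual line into $2^j$ intervals, $0\le j\le J$, whose level-$j$ intervals $I$ satisfy

$$\mu(f\mathbf 1_I)\le2^{1-j}\mu f,\qquad P(f\mathbf 1_I)\le2^{1-j}Pf.$$

Indeed, take equal-mass intervals for the sum of the two normalized measures. The block terms of $S(f\mathbf 1_I)$ are bounded by $\ell/K$, and their total variance is at most $2^{1-j}\mu f/K$. Bernstein's inequality gives

$$\mathbb E\max_I|S(f\mathbf 1_I)|\le C\sqrt{(j+1)2^{-j}\mu f/K}+C(j+1)\ell/K.$$

A half-line is a union of at most one interval per level and a subset $I'$ of one level-$J$ interval $I$. Since $f\ge0$, we have $|S(f\mathbf 1_{I'})|\le|S(f\mathbf 1_I)|+2\epsilon Pf$.

Now let $|g|\le N$ and put $u(h)=\mu|g(h,\cdot)|$. Sum over the levels, separately for the positive and negative parts of $g(h,\cdot)$, and apply (T3). This gives

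$$z_g(h)\le C\Big[\sqrt{\frac{u(h)(1+Y(h))}K}+\frac{\ell(J^2+Y(h))}K+\epsilon P_H|g(h,\cdot)|\Big], \tag{6}$$

where $Y(h)$, defined as the least nonnegative value for which (6) holds, satisfies $\mathbb P\{Y(h)>y\}\le\mathrm e^{-y}$.

*Step 3: finitely many kernels.* Let $g$ be a member of $\mathcal G$ or a difference of two members. For $s\in\mathcal S$, put $c_s(x)=\int s(h)|g(h,x)|\,\nu(dh)$. By (5), $c_s\le2\Gamma$. Suppose $\sup_sP_Hc_s\le\delta\le4$. Lemma 4 gives

$$\int su\,d\nu=\mu c_s\le v:=C\delta\log(2\mathrm e\Gamma/\delta).$$

Uniformly in $s\in\mathcal S$,

$$\int sY\,d\nu\le\log M+M\int(Y-\log M)_+\,d\nu,$$

and the right side has mean at most $\log(\mathrm eM)$. Integrating (6), and using Cauchy–Schwarz and (4), yields

$$\mathbb EZ(g)\le C\big[\sqrt{v\log(\mathrm eM)/K}+J^3\epsilon^2+\epsilon\delta\big].$$

Next, $Z(g)=\sup_f|S(f)|$ over the functions

$$f(x,y)=\int s(h)g(h,x)\mathbf 1\{y\le r(h)\}\,\nu(dh),$$

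where $|s|\in\mathcal S$ and $r(\cdot)$ is measurable and rational-valued. A countable subfamily suffices: the pairs $(s,r)$ are separable for convergence in $\nu$-measure, with the discrete metric on $\mathbb Q$, and $S(f)$ is continuous for this convergence.

Since $|f|\le c_{|s|}\le2\Gamma$, the block terms are bounded by $2\Gamma\ell/n$, and $\operatorname{Var}S(f)\le2\Gamma v/n$. For a finite family $\mathcal F$ of such kernels, (T3) and a union bound give

$$\mathbb E\max_{\mathcal F}Z\le C\left[\sqrt{v\Big(\frac{\log(\mathrm eM)}K+\frac{\Gamma\log(\mathrm e|\mathcal F|)}n\Big)}+\frac{\ell\Gamma\log(\mathrm e|\mathcal F|)}n+J^3\epsilon^2+\epsilon\delta\right]. \tag{7}$$

*Step 4: chaining.* For $0\le j\le J$, let $\Pi_j$ map $\mathcal G$ to a $(2^{-j}/M)$-net in $L^1(\nu\otimes P_H)$, and put $\Pi_{-1}g=0$. By Lemma 3 and $M\le N$, the family of differences $\Pi_jg-\Pi_{j-1}g$ has log-cardinality at most $C(j+1)\Lambda$.

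Step 3 applies to this family with $\delta=4\cdot2^{-j}$, using (5) when $j=0$. Hence $v\le C(j+1)2^{-j}\log(\mathrm e\Gamma)$. By (7) and (4),

$$\mathbb E\sup_gZ(\Pi_Jg)\le C\sum_{j=0}^J\big[(j+1)2^{-j/2}\epsilon+J^3\epsilon^2\big]\le C\epsilon.$$

*Step 5: the remainder.* Define

$$b_g(x)=\min\Big\{N,\ M\int|g-\Pi_Jg|(h,x)\,\nu(dh)\Big\},\qquad T=\sup_g\frac1n\sum_{i\in\mathcal J}b_g(H_i).$$

Then $b_g\le2\Gamma$ and $P_Hb_g\le\epsilon$, and $Z(g-\Pi_Jg)\le T+\epsilon$.

Condition on the sample, and let $\lambda$ be the empirical law of $(H_i)_{i\in\mathcal J}$. Group the kernels by the value of $\Pi_Jg$ and by their nearest point in an $(\epsilon/M)$-net for $L^1(\nu\otimes\lambda)$. By Lemma 3 there are at most $\exp(CJ\Lambda)$ groups. Within a group, the functions $b_g$ differ by at most $2\epsilon$ in $L^1(\lambda)$.

For every $g$, the squares of the block sums of $b_g(H_i)/n$ add to at most $2\Gamma\ell T/n$. Symmetrization over blocks, Hoeffding's maximal inequality and (4) give

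$$\mathbb ET\le C\epsilon+C\sqrt{\Gamma\ell J\Lambda\,\mathbb ET/n}\le C\epsilon+CJ\epsilon\sqrt{\mathbb ET}.$$

Thus $\mathbb ET\le C(\epsilon+J^2\epsilon^2)\le C\epsilon$. Together with Step 4, this proves the proposition. □

*Proof of Theorem 1.* For any gate, put $m_e=\int\pi_e\,d\nu+1/M$. Then $\pi_e/m_e\in\mathcal S$ and $\sum_em_e=2$. Lemma 2 gives

$$R_n(\vartheta)\le\sum_e\int\pi_e\|\widehat F_{\theta_e}-\overline F_{\theta_e}\|_\infty\,d\nu\le C\kappa\Big(\epsilon+\sup_{g\in\mathcal G}Z(g)\Big).$$

Apply Proposition 1 to the whole pool. □

*Proof of Corollary 1.* Theorem 1 gives $\|\widehat F_{\hat\vartheta}(\cdot\mid h)-\overline F_{\hat\vartheta}(\cdot\mid h)\|_\infty\to0$ in probability. By conditions 1 and 2, with probability tending to one,

$$\widehat F_{\hat\vartheta}(Q_{p,\pi}-\eta\mid h)<p<\widehat F_{\hat\vartheta}(Q_{p,\pi}+\eta\mid h).$$

On this event $|\widehat Q_p-Q_{p,\pi}|\le\eta$. The second conclusion follows from the reverse triangle inequality. □

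## B THE LOWER BOUND

Constants in this appendix are universal, and its notation is separate from that of Appendix A.

### B.1 A common sampling scheme

**Lemma 5 (Selecting among sign sums).** *Let $X_1,\dots,X_L$ be independent sums of $x\ge1$ fair signs, and put*

$$b_L(x)=\sqrt{\frac{\log(\mathrm eL)}{x+\log(\mathrm eL)}}.$$

*Then $\mathbb E(\max_lX_l)_+\ge cx\,b_L(x)$. If $L\ge2$, also $\mathbb E\max_lX_l\ge cx\,b_L(x)$.*

*Proof.* Put $t=\min\{x,\lceil\log_{11}(\mathrm eL)\rceil\}$. Split the signs into $t$ batches of size at least $x/(2t)$. By Paley–Zygmund and symmetry, each batch sum is at least $\frac12\sqrt{x/(2t)}$ with probability at least $3/32>1/11$. Hence $\mathbb P\{X_l\ge\sqrt{xt/8}\}\ge1/(30L)$, and independence gives the first claim.

For $L\ge2$, we have $(\max_lX_l)_-\le(X_1)_-\mathbf 1\{X_2<0\}$. The mean of the right side is at most $\frac12\mathbb E(\max_lX_l)_+$, which gives the second claim. □

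Take $C_0\ge1024$, and put

$$\Gamma_0=\Gamma/64\ge16,\qquad \ell=\min\{K,\lceil\tfrac14\log\Gamma_0\rceil\},\qquad r_*=\min\{r,1-r\}.$$

**The pool.** A history consists of a discrete type and an independent uniform coordinate $y\in[0,1]$. Its residual is uniform and independent of both.

Form $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$. Independently, each block is *active* with probability $q\le\Gamma_0^{-1/4}\le1/2$. An active block repeats a single example $\ell$ times. All other examples, including leftover indices, are independent and have a special *idle* type.

At lags $k\ge\ell$, past and future are independent. At lags $k<\ell$, they share at most one block. The joint law of its two parts and the product of their laws have common mass at least $(1-q)^2$. Hence $\beta\le2q\le2\mathrm e^{-k}$, which is (B1).

**The encoders.** An encoder assigns an integer *site* $z$ to each type and outputs $3z+y$. Queries have the same form as histories. Retrieval uses Euclidean distance and equal weights, so (B2) and (B3) hold.

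The idle type always has site $-1$, and its $P_H$-mass is at least $1/2$. An active type with probability $q'$ per block has $P_H$-mass at least $q'/2$.

Call a site $z\ge0$ *full* if it contains at least $\lceil K/\ell\rceil$ active blocks. A query at a full site retrieves only from that site. Suppose a site has probability at least $64/N$ per block. Its block count is then binomial with mean at least $16\lceil K/\ell\rceil$, and Chebyshev's inequality gives

$$\mathbb P\{\text{the site is full and its count is at most twice its mean}\}\ge3/4. \tag{8}$$

Finally, the *sign* of a block is $\xi=\operatorname{sign}(E-1/2)$. It satisfies

$$\mathbb E[r-\mathbf 1\{E\le r\}\mid\xi]=r_*\xi. \tag{9}$$

### B.2 Selection by the gate

Put $L=\lfloor\min\{M,\Gamma_0\}^{1/4}\rfloor$. There are $L$ active types, each with probability $L/\Gamma_0$ per block, so $q\le\Gamma_0^{-1/2}$. Every expert places type $l$ at site $l$, for $0\le l<L$.

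A query has a tag $b$ drawn uniformly from $\lfloor M/L\rfloor$ values. The frozen expert $(b,l)$ sends queries with tag $b$ to site $l$ and all other queries to site $-1$. Any spare experts are duplicates. The density ratio in Lemma 1 is at most $\max\{2,4\Gamma_0/M\}\le\gamma/16$, so (B5) holds.

By (8) and Markov's inequality, at least $L/2$ sites are full with probability at least $1/2$. Fix the histories and the query. For each full site $l$, let $X_l$ be the sum of the signs of the $\lfloor K/\ell\rfloor$ blocks nearest to the query's coordinate. These sums are independent. The gate selects the expert $(b,l)$ with the largest $X_l$.

By (9), the conditional mean of $r-\widehat F(r\mid h)$ given these signs is $r_*\ell\max_lX_l/K$. Also $\log(\mathrm eL)\ge c\log(\mathrm eM)$, because $M\le\Gamma$. Jensen's inequality and Lemma 5 bound the left side of (3) below by

$$cr_*\min\Big\{1,\sqrt{\ell\log(\mathrm eM)/K}\Big\}. \tag{10}$$

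### B.3 Selection by the encoder

Let $D\ge C_0$. Put $B=N/\Gamma$ and $W=\lfloor D/C_1\rfloor$, where $C_1$ is a sufficiently large universal constant and $C_0\ge C_1$. We use two choices of integers $L,m$, a set of sites $T$, and an offset map $o:\{0,\dots,L-1\}^m\to\mathbb Z$.

- **(a)** Take $m=1$, $L=\lfloor\sqrt{\Gamma_0}\rfloor$, $o(\sigma)=-\sigma$ and $T=\{0\}$.
- **(b)** If $\min\{W,B\}\ge4$, take $L=2$, $m=\lfloor\frac12\log_2\min\{W,B\}\rfloor$ and
$$o(\sigma)=2m\sum_{j=0}^{m-1}2^j\sigma_j,\qquad T=\{2j+\sigma_j+o(\sigma):0\le j<m,\ \sigma\in\{0,1\}^m\}.$$

In (b), $|T|=m2^m\le4^m$. Thus $|T|\le\min\{W,B\}$ in both cases. In both cases, for $0\le j<m$ and $0\le l<L$,

$$Lj+l+o(\sigma)\in T\iff l=\sigma_j. \tag{11}$$

For uniform $\sigma$, each site of $T$ is among the $m$ sites in (11) with probability $m/|T|$.

**The classes.** The active types are *cells* and *anchors*. A cell $(w,j,l)$, with dataset index $1\le w\le W$, has probability $1/(\Gamma_0Wm)$ per block. An anchor $z\in T$ has probability $1/(\Gamma_0|T|)\ge64/N$. Hence $q=(L+1)/\Gamma_0\le\Gamma_0^{-1/4}$.

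An encoder with offsets $\theta\in\mathbb Z^W$ places cell $(w,j,l)$ at site $Lj+l+\theta_w$ and anchor $z$ at site $z$. A query has a uniform type $(e,z)\in\{1,\dots,M\}\times T$. Expert $e$ sends it to site $z$, the other experts send it to site $-1$, and the gate selects expert $e$.

Because of the anchors, the density ratio in Lemma 1 is at most $\max\{2,2\Gamma_0/M\}\le\gamma/16$ for every $\theta$. This gives (B5). A distance comparison is a quadratic inequality in $\theta$, so (T4) gives (B4).

**The fit.** Given the histories, apply (T5) to the sign sum of each cell. This produces independent uniform variables $U_{w,j,l}$, including for empty cells. Put

$$\sigma_{w,j}=\arg\max_lU_{w,j,l},\qquad \hat\theta_w=o(\sigma_w),$$

and use $\hat\theta$ in every expert. The vectors $\sigma_w$ are independent, uniform, and *independent of the histories*.

Condition on the histories and on $\hat\theta$. The sign sum of a selected cell with $x\ge1$ blocks is distributed as the maximum of $L$ independent sums of $x$ signs. By exchangeability and Lemma 5, each of its signs has mean at least $cb_L(x)$. Anchor signs have mean zero. By (11), unselected cells lie outside $T$.

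**The bias.** Fix a query at $z\in T$. Let $m_z$ be the number of cells placed at $z$. It is binomial with mean $\bar m=Wm/|T|\ge1$, so Paley–Zygmund gives $\mathbb P\{m_z\ge\bar m/2\}\ge1/8$.

Condition on such a $\hat\theta$; the block histories keep their original law. Put $\bar n=\lfloor n/\ell\rfloor/(\Gamma_0Wm)$. By (8), with probability at least $3/4$ the site is full and has at most $2\bar n(m_z+\bar m)$ blocks.

On this event, condition further on which blocks lie at $z$ and on their coordinates. This fixes the retrieval weights and leaves the types of these blocks i.i.d. A retrieved block belongs to a cell with probability $m_z/(m_z+\bar m)\ge1/3$. Given that it does, its cell has at most $1+2\bar n$ blocks in expectation.

The function $b_L$ is convex and decreasing. By (9) and Jensen's inequality, the conditional mean of $r-\widehat F(r\mid h)$ is therefore at least $cr_*b_L(1+2\bar n)$. Thus the left side of (3) is at least

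$$cr_*\min\Big\{1,\sqrt{\ell\,\Gamma Wm\log(\mathrm eL)/n}\Big\}. \tag{12}$$

### B.4 Combining the constructions

*Proof of Theorem 2.* If $\ell=K$, then (10) suffices. Otherwise $\ell\ge c\log(\mathrm e\Gamma)$, and (10) settles the case $D=0$.

Let $D\ge C_0$. In (a), $m\log(\mathrm eL)\ge c\log(\mathrm e\Gamma)$. In (b), $m\log(\mathrm eL)\ge c\log\min\{W,B\}$. When (b) is unavailable, this last logarithm is bounded and (a) dominates it.

Now $N=\Gamma B$, $\Gamma B/n=1/K$ and $W\log B\le W\log\min\{W,B\}+B$. Therefore

$$\frac{\Gamma W\log(\mathrm eN)}n\le\frac{\Gamma W\log(\mathrm e\Gamma)}n+\frac{\Gamma W\log\min\{W,B\}}n+\frac1K.$$

Since $W\ge cD$, the best of (10) and the two versions of (12) proves (3).

If $M=1$ and $\gamma=C_0$, then $\Gamma$ is constant. We may run the same arguments with $\ell=1$, which gives an i.i.d. pool. The queries are encoded exactly like the anchors in B.3, or like the single active type in B.2. These have $P_H$-mass $1/\Gamma_0$. Replacing $\nu$ by $P_H$ therefore changes only the constant in (3), and Lemma 1 preserves (B5).

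If $\gamma=N$, choose a query at which the expected integrand in (3) is at least its average. Condition (B5) then holds automatically. □

## C LEAVE-ONE-OUT TRAINING

We return to the notation of Appendix A, with constants as in Theorem 3.

**Lemma 6 (Bounded classes).** *Consider at most $n$ observations satisfying (B1). Suppose a countable class of functions bounded by $C$ has, in every empirical $L^1$ norm, a $C\epsilon$-net of log-cardinality at most $CJ\Lambda$. Then $\mathbb E\sup_f|S(f)|\le CJ\epsilon$.*

*Proof.* Apply (T1) to the odd and even blocks of length $\lceil J/c_\beta\rceil$, at cost $C\epsilon$. The squared block sums of $f/n$ add to at most $CJ/n$. Symmetrization and Hoeffding's maximal inequality give the bound $C\epsilon+C\sqrt{J^2\Lambda/n}$, which is at most $CJ\epsilon$ by (4). □

**Lemma 7 (Queries taken from the pool).**

$$\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_j\big(1\wedge z_g(H_j)\big)\le C\Big(J\epsilon+\frac{\log(\mathrm eN)}K\Big).$$

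*Proof.* We use decoupling by a random partition (see de la Peña & Giné, 1999). Form blocks of length $\ell_1=\lceil c_\beta^{-1}\log(N/\epsilon)\rceil$, and add an empty block at each end. Toss a fair coin for every block. Let $\mathcal J_0$ be the union of the blocks showing tails. Let $\mathcal J_1$ be the union of the blocks that show heads together with both their neighbors.

Each $j$ belongs to $\mathcal J_1$ with probability $1/8$. The three blocks around $j$ contribute at most $3\ell_1/K$ to $z_g(H_j)$. Given $j\in\mathcal J_1$, the set $\mathcal J_0$ has the same law as its complement among the remaining indices. Subadditivity therefore gives

$$1\wedge z_g(H_j)\le\frac{3\ell_1}K+16\,\mathbb E_{\rm coins}\Big[\mathbf 1\{j\in\mathcal J_1\}\big(1\wedge z_g^{\mathcal J_0}(H_j)\big)\Big]. \tag{13}$$

Fix the coins. The maximal runs of $\mathcal J_0$ and $\mathcal J_1$ are separated by at least $\ell_1$ indices. Use (T1) to make all these runs independent. Changing a pool example changes each $z$-term by at most $1/K$, and changing a query changes the average by at most $1/n$. The expected cost is at most $C(N+1)\mathrm e^{-c_\beta\ell_1}\le C\epsilon$.

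The coupled queries satisfy (B1) and are independent of the coupled pool. Condition on that pool. Let $\lambda_2$ be the average of its empirical history law and $P_H$. Then

$$|z_g^{\mathcal J_0}(h)-z_{g'}^{\mathcal J_0}(h)|\le2\int|g-g'|(h,x)\,\lambda_2(dx).$$

By Lemmas 3 and 6, uniformly in $g$, the sum $n^{-1}\sum_{j\in\mathcal J_1}(1\wedge z_g^{\mathcal J_0}(H_j))$ exceeds $\int z_g^{\mathcal J_0}dP_H$ by at most $CJ\epsilon$ in expectation.

Undoing the coupling of the pool costs another $C\epsilon$. Proposition 1 then bounds $\mathbb E\sup_g\int z_g^{\mathcal J_0}dP_H$ by $C\epsilon$. Average (13) over $j$, and use $\ell_1/K\le C(\log(\mathrm eN)/K+J\epsilon^2)$. □

*Proof of Theorem 3.* Every $\overline F_\vartheta(\cdot\mid h)$ is a mixture of conditional residual laws, so its density is at least $f_0$ on $\mathcal I$. For any CDF $F$ supported on $\mathcal I$ and $u,p\in(0,1)$, it follows that

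$$|F^{-1}(u)-\overline F_\vartheta^{-1}(p)|\le\big(\|F-\overline F_\vartheta\|_\infty+|u-p|\big)/f_0. \tag{14}$$

Put $\delta_n=J\epsilon+\log(\mathrm eN)/K+\tau_{\rm cdf}+\tau_{\rm pen}$.

*Replacing the empirical endpoints.* Leaving out one example changes each expert CDF by at most $2\kappa/K$. The random level in the smoothed quantile satisfies $\mathbb E|U-p|\le C\tau_{\rm cdf}$. Smoothing a positive part changes it by at most $\tau_{\rm pen}\log2$.

Let $\widetilde{\mathcal L}(\vartheta)$ be the sample average of the exact Winkler scores of the quantiles of $\overline F_\vartheta$. The score is Lipschitz in its endpoints. The left side of Lemma 2 is at most one, so each $z_g$ there can be replaced by $1\wedge z_g$. Lemmas 2 and 7 and (14) then give

$$\mathbb E\sup_\vartheta|\widehat{\mathcal L}-\widetilde{\mathcal L}|\le C\delta_n.$$

*Passing to the population.* For any two experts,

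$$\|\overline F_\theta(\cdot\mid h)-\overline F_{\theta'}(\cdot\mid h)\|_\infty\le2\kappa\big(P_H|a_\theta\chi_\theta^+-a_{\theta'}\chi_{\theta'}^+|(h,\cdot)+2\epsilon\big).$$

Combine this with Lemma 3, with (T2) for the gate, and with (14). The scores averaged in $\widetilde{\mathcal L}$ then satisfy the covering condition of Lemma 6. They are bounded because $|\mathcal I|\le1/f_0$. Consequently $\mathbb E\sup_\vartheta|\widehat{\mathcal L}-\overline{\mathcal L}|\le C\delta_n$, and

$$\mathbb E\,\overline{\mathcal L}(\hat\vartheta)-\mathcal L^\star\le\mathcal A_n+\eta_{\rm opt}+C\delta_n.$$

By Theorem 1 and (14), the same bound holds for the excess risk of the endpoints $\widehat Q_p$. At a query $h$, the standard identity for this excess risk (Anonymous, 2026, Appendix B.4) gives

$$\frac2\alpha\sum_p\int_{Q_p(h)}^{\widehat Q_p(h)}\big(F_H(r\mid h)-p\big)\,dr\ge\frac{f_0}\alpha\sum_p\big(\widehat Q_p(h)-Q_p(h)\big)^2.$$

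Integrating over $h$ proves the first assertion.

*The approximation error.* Take the experts in the second assertion. For $P_H$-almost every $h$, their population neighborhoods are balls around $\phi(h)$ with radii tending to zero. By (B2), $|\overline F_\theta(r\mid h)-F_H(r\mid h)|$ is at most $\kappa$ times the average of $|F_H(r\mid\cdot)-F_H(r\mid h)|$ over the ball.

By the Lebesgue–Besicovitch differentiation theorem, this tends to zero for almost every $h$ and all rational $r$. The mixture quantiles therefore converge to $Q_p(h)$ for any gates. Bounded convergence gives $\mathcal A_n\to0$. □
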